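# The Minimax Value of Adaptive Exploration in Gaussian Linear Selection Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst-case sampling effort needed to select, with probability at least $1-\delta\ge 7/8$, a point of a compact set $X\subset\mathbb R^d$ that is $\varepsilon$-optimal for an unknown linear objective. The observations are linear measurements with Gaussian noise, chosen from any compact spanning set. We prove that if an adaptive policy improves on the best fixed (deterministic) design by a factor $K$, then $X$ contains a nearly exact copy of a multi-armed bandit with $\Omega(K)$ arms. This determines the adaptive sample complexity up to constants, for every measurement set, whenever the norm defined by $X$ has bounded cotype. Conversely, a copy of a $k$-armed bandit yields a gain of $\Omega(\log k)$ at $\delta=1/8$, for a suitable measurement set. We also show that the gain is always $O\big(1+\sqrt{d/\log(1/\delta)}\big)$. Both upper bounds on the gain are attained, even when only coordinates can be measured. Sampling effort is treated as divisible. With indivisible trials, the lower bounds on the effort hold as stated, and the other results hold for small $\varepsilon$.

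## 1. Introduction

An experimenter who must eventually commit to one decision can plan all measurements in advance, or can let each measurement depend on the earlier outcomes. The second approach is harder to carry out and to analyze, so it is natural to ask what it buys.

For the $n$-armed bandit, the answer is known. A fixed design needs order $(n/\varepsilon^2)\log(n/\delta)$ trials to find an $\varepsilon$-optimal arm with probability $1-\delta$. The median elimination policy of Even-Dar et al. (2002) needs order $(n/\varepsilon^2)\log(1/\delta)$, and Mannor and Tsitsiklis (2004) proved that no adaptive policy does better, even in expectation. Adaptivity is therefore worth a factor of $\log n$ at constant confidence.

The question extends to problems in which the decisions form a set $X\subset\mathbb R^d$, the rewards are linear, and the measurements come from a set $A$ (Fiez et al., 2019). The cost of a fixed design is then governed by a Gaussian width $\gamma$ and a diameter $\rho$, and is of order
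$$\frac{\gamma^2+\rho^2\log(1/\delta)}{\varepsilon^2};$$
see Katz-Samuels et al. (2020) and Maiti et al. (2026). Change of measure shows that adaptive policies must also pay the second term. Adaptive lower bounds on the first term have been obtained for particular sets, such as the Euclidean ball (e.g., Wagenmaker et al., 2022).

The closest earlier work is Maiti et al. (2026), which treats $A=X$. It shows that adaptivity gains at most logarithmic factors for several specific sets. It also constructs a set on which the gain is polynomial, using a procedure for estimating a Euclidean norm. This leaves two questions: which property of a problem makes adaptivity useful, and how large can the gain be?

Our main result is a lower bound for every $X$, every $A$, and every adaptive policy, under Gaussian noise and for $\delta\le1/8$. Let $k(X)$ be the number of arms of the largest bandit that $X$ contains, in a geometric sense defined in Section 2. Then the worst-case expected sampling effort is at least a constant times
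$$\frac1{\varepsilon^2}\Big(\frac{\gamma^2}{k(X)}+\frac{\gamma^4}{d\rho^2}+\rho^2\log\frac1\delta\Big).$$
Thus a large multi-armed bandit is present in every problem of this kind in which adaptivity has a large minimax advantage. We also prove a converse. For a family of decision sets, fixed designs are optimal within a uniform constant, over all measurement sets, if and only if $k(X)$ is bounded on the family.

The proof runs the given policy repeatedly on one Gaussian parameter, subtracting the posterior mean after each run. The increments of the posterior mean turn out to be the arms of a bandit. One ingredient is classical in information-based complexity (Kadane et al., 1988): the posterior covariance after adaptive sampling is that of some fixed design. This observation settles the corresponding question for estimation. It does not suffice for selection, because a policy can select well while leaving most of the parameter unknown.

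### Paper Outline

Section 2 gives the model. Section 3 proves the lower bound involving $k(X)$, and Section 4 the one involving the dimension. In Section 5 we compare these bounds with fixed designs and obtain the sample complexity under a cotype assumption. Section 6 derives a regret bound. Section 7 proves the converse and shows that our bounds on the gain cannot be improved. Section 8 lists what remains open.

## 2. Problem Definition

We are given a compact set $X\subset\mathbb R^d$ with at least two points, and a compact set $A$ that spans $\mathbb R^d$. The reward of $x\in X$ is $\langle x,\theta\rangle$, where $\theta\in\mathbb R^d$ is unknown. A *trial* consists of a vector $a\in A$ and a duration $t>0$. Its outcome is $\langle a,\theta\rangle$ plus independent $N(0,1/t)$ noise.

A *policy* chooses trials sequentially, possibly at random, and then selects some $\hat x\in X$. We require it to make finitely many trials, almost surely under every $\theta$. It is *$(\varepsilon,\delta)$-correct* if
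$$\mathbf P_\theta\Big(\langle \hat x,\theta\rangle\ge\max_{x\in X}\langle x,\theta\rangle-\varepsilon\Big)\ge1-\delta\qquad\text{for every }\theta .$$
Let $T_{\rm ad}$ be the infimum, over such policies, of the worst-case expected total duration. Let $T_{\rm fix}$ be the same infimum over *fixed designs*, that is, policies whose list of trials is deterministic. The *gain* is
$$G(X,A,\delta)=T_{\rm fix}/T_{\rm ad}\ge1 .$$
Both complexities scale as $\varepsilon^{-2}$. The gain therefore does not depend on $\varepsilon$, and is unchanged if $X$ is scaled or translated.

The usual model, in which all durations equal 1, allows fewer policies, so our lower bounds on the effort apply to it. In the other direction, a trial of duration $t$ can be simulated with $\lceil t\rceil$ unit trials and artificial noise. Every policy that we construct makes a number of trials bounded independently of $\varepsilon$. Our upper bounds thus hold in the usual model once $\varepsilon$ is small enough.

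Throughout, $\delta\in(0,1/8]$ and $L=\log(1/\delta)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $g$ for a standard Gaussian vector. We translate $X$ so that $0\in X$, and define
$$h(\theta)=\max_{x\in X}\langle x,\theta\rangle\ge0,\qquad \|\theta\|_X=h(\theta)+h(-\theta).$$

**Width and diameter.** Let $\mathcal V=\operatorname{conv}\{aa^\top:a\in A\}$. A sequence of trials with total duration $t$ has an *information matrix* $W=\sum_i t_ia_ia_i^\top\in t\mathcal V$. For positive definite $V$, let
$$w(V)=\mathbf E\,h(V^{-1/2}g),\qquad D(V)=\max_{x,y\in X}|V^{-1/2}(x-y)| .$$
We let $\gamma$ and $\rho$ be the infima of $w(V)$ and $D(V)$, respectively, over positive definite $V\in\mathcal V$. For the $n$-armed bandit, $X=A=\{e_1,\dots,e_n\}$, we have $\gamma^2=\Theta(n\log n)$ and $\rho^2=\Theta(n)$.

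We use three standard facts about Gaussian vectors.

(G1) The expectation of a convex function of a centered Gaussian vector is nondecreasing in the covariance matrix.

(G2) If $\theta\sim N(0,P^{-1})$, then $\mathbf E\,e^{\lambda(h(\theta)-w(P))}\le e^{\lambda^2D(P)^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5). In particular, $h(\theta)$ has variance at most $D(P)^2$.

(G3) If a policy is run with $\theta\sim N(0,P^{-1})$, then given its history, including its selection, $\theta$ is Gaussian with covariance $(P+W)^{-1}$. This holds because the policy's own choices contribute likelihood factors that do not involve $\theta$.

Both $w$ and $D$ are nonincreasing in $V$ and homogeneous of degree $-1/2$. For $\eta\in(0,1/2]$, we can mix near-minimizers of $w$ and $D$ with weights $1-\eta$ and $\eta$. This gives a positive definite $V\in\mathcal V$ with
$$w(V)\le(1+\eta)\gamma,\qquad D(V)\le2\rho/\sqrt\eta. \tag{1}$$

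**Embedded bandits.** Let $\alpha\in(0,1/4]$. We say that $X$ *contains a $k$-armed bandit with defect $\alpha$* if there are $x_0,\dots,x_k\in X$ and $v_1,\dots,v_k\in\mathbb R^d$ such that
$$\max_{x\in X}\sum_{j=1}^k|\langle x-x_0,v_j\rangle|\le1,\qquad \langle x_j-x_0,v_j\rangle\ge1-\alpha\quad(1\le j\le k). \tag{2}$$
To explain the name, take $\theta=\sum_jp_jv_j$ and measure rewards relative to $x_0$. Then decision $x_j$ earns $p_j$, up to an error of $2\alpha\|p\|_\infty$, and no decision earns more than $\|p\|_\infty$. In particular,
$$(1-2\alpha)\|p\|_\infty\le\max_{x\in X}\Big|\Big\langle x-x_0,\sum_jp_jv_j\Big\rangle\Big|\le\|p\|_\infty, \tag{3}$$
so the $v_j$ are linearly independent. Let $k_\alpha(X)\in\{1,\dots,d\}$ be the largest such $k$, and let $k(X)=k_{1/4}(X)$. These numbers do not depend on $A$.

## 3. A Lower Bound in Terms of Embedded Bandits

The following is our main result.

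**Theorem 1** *For every $X$, $A$, $\varepsilon>0$, $\delta\in(0,1/8]$, and $\alpha\in(0,1/4]$,*
$$T_{\rm ad}\ge\frac c{\varepsilon^2}\Big(\frac{\alpha^3\gamma^2}{k_\alpha(X)}+\rho^2L\Big).$$

**Proof** Fix an $(\varepsilon,\delta)$-correct policy, and let $T>0$ bound its expected duration under every $\theta$. The second term follows from the usual change of measure (Mannor and Tsitsiklis, 2004; Kaufmann et al., 2016).

**Lemma 2** *We have $T\ge\rho^2L/(54\varepsilon^2)$. In particular, $\rho^2\le27T\varepsilon^2$.*

**Proof** The expected information matrix under $\theta=0$ belongs to $t\mathcal V$ for some $t\le T$. It is therefore dominated by $2TV$ for some positive definite $V\in\mathcal V$. Choose $z\in X-X$ with $|V^{-1/2}z|=D(V)$, and let $\theta=3\varepsilon V^{-1}z/D(V)^2$.

We have $\|\theta\|_X=3\varepsilon$, so no point is $\varepsilon$-optimal for both $\theta$ and $-\theta$. For one of these two parameters, say $\theta$, the event that $\hat x$ is not $\varepsilon$-optimal for it has $\mathbf P_0$-probability at least $1/2$. Its $\mathbf P_\theta$-probability is at most $\delta$. The data processing inequality and the chain rule give
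$$\frac L6\le\frac12\log\frac1{4\delta}\le \mathrm{KL}(\mathbf P_0\|\mathbf P_\theta)=\frac12\theta^\top\mathbf E_0[W]\theta\le\frac{9T\varepsilon^2}{\rho^2}.$$
The last claim uses $L\ge\log8>2$. □

We now truncate the policy. If the next trial would take the total duration above $8T$, it stops and selects $0$. Call the resulting policy $\pi$. By Markov's inequality, $\pi$ selects an $\varepsilon$-optimal point with probability at least $3/4$, under every $\theta$. The next lemma shows that such a policy must move the posterior mean a long way.

**Lemma 3** *Let $\theta\sim N(0,P^{-1})$. Suppose that a policy selects an $\varepsilon$-optimal point with probability at least $0.73$ under this prior, and let $\mu$ be the final posterior mean. Then*
$$\mathbf P\big(h(\mu)\ge w(P)-\varepsilon-6D(P)\big)\ge1/2 .$$
*Consequently, $2\,\mathbf E\,h(\mu)\ge w(P)-\varepsilon-6D(P)$.*

**Proof** By (G2) and Chebyshev's inequality, $h(\theta)\ge w(P)-3D(P)$ except with probability $1/9$. By (G3), given the history, $\langle\hat x,\theta-\mu\rangle$ is centered with variance at most $D(P)^2$. It is therefore at most $3D(P)$, except with probability $1/9$. With probability at least $0.73-2/9>1/2$, we then have
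$$h(\mu)\ge\langle\hat x,\theta\rangle-3D(P)\ge h(\theta)-\varepsilon-3D(P)\ge w(P)-\varepsilon-6D(P).$$
The second claim follows because $h\ge0$. □

Let
$$\eta=\frac\alpha4,\qquad K=\Big\lfloor\frac{\eta^3\gamma^2}{4000\,T\varepsilon^2}\Big\rfloor .$$
We will show that $k_\alpha(X)\ge K/4$. This gives $K+1\le5k_\alpha(X)$, which together with Lemma 2 proves the theorem. We may assume that $K\ge1$.

Take $V$ as in Eq. (1), and define
$$R=\frac{8KT}\eta,\qquad P_0=RV,\qquad u=\frac\gamma{\sqrt R},\qquad\sigma=\frac{2\rho}{\sqrt{\eta R}} .$$
Then $w(P_0)\le(1+\eta)u$ and $D(P_0)\le\sigma$. The definition of $K$ and the inequality $\rho^2\le27T\varepsilon^2$ imply
$$\varepsilon\le\eta u/2,\qquad 6\sigma\sqrt K\le\eta u. \tag{4}$$

Draw a single $\theta\sim N(0,P_0^{-1})$, and run $\pi$ a total of $K$ times, as follows. Let $\mathcal F_i$ be the history of the first $i$ runs, and let $N(\mu_i,P_i^{-1})$ be the posterior given $\mathcal F_i$, with $\mu_0=0$. In run $i$, whenever $\pi$ measures a vector $a$, we subtract $\langle a,\mu_{i-1}\rangle$ from the outcome before passing it on. Given $\mathcal F_{i-1}$, the policy thus faces the parameter $\theta-\mu_{i-1}\sim N(0,P_{i-1}^{-1})$. The posterior mean of this parameter at the end of the run is
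$$v_i=\mu_i-\mu_{i-1}.$$

We first show that many of the $v_i$ are large. The runs have total duration at most $8KT=\eta R$. On every sample path, therefore, $P_{i-1}\in t\mathcal V$ for some $t\le(1+\eta)R$. By the definition of $\gamma$,
$$w(P_{i-1})\ge\frac\gamma{\sqrt{(1+\eta)R}}\ge(1-\eta/2)u .$$
Also, $D(P_{i-1})\le\sigma$. Lemma 3 and Eq. (4) give
$$\mathbf P\big(h(v_i)\ge(1-2\eta)u\mid\mathcal F_{i-1}\big)\ge1/2 .$$
Let $J$ be the set of indices $i$ with $h(v_i)\ge(1-2\eta)u$. Since $\mathbf E|J|\ge K/2$ and $|J|\le K$, we obtain
$$\mathbf P(|J|\ge K/4)\ge1/3. \tag{5}$$

We next show that no signed sum of the $v_i$ is much larger than $u$.

**Lemma 4** *For every fixed $s\in\{-1,1\}^K$ and every nonnegative convex $f$,*
$$\mathbf E f\Big(\sum_{i=1}^Ks_iv_i\Big)\le\mathbf Ef(P_0^{-1/2}g).$$

**Proof** Let $\Phi(y,P)=\mathbf Ef(y+P^{-1/2}g)$ and $Y_i=\sum_{j\le i}s_jv_j$. Consider
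$$Z_i=Y_{i-1}+s_i(\theta-\mu_{i-1})=Y_i+s_i(\theta-\mu_i).$$
Centered Gaussian vectors are symmetric. The first expression therefore gives $\mathbf E[f(Z_i)\mid\mathcal F_{i-1}]=\Phi(Y_{i-1},P_{i-1})$, and the second gives $\mathbf E[f(Z_i)\mid\mathcal F_i]=\Phi(Y_i,P_i)$. Hence $\mathbf E\,\Phi(Y_i,P_i)$ does not depend on $i$. By Jensen's inequality, $\mathbf Ef(Y_K)\le\mathbf E\,\Phi(Y_K,P_K)=\Phi(0,P_0)$. □

Apply Lemma 4 with $f=e^{\lambda h}$ and $\lambda=3\sqrt K/\sigma$. By (G2) and Markov's inequality,
$$\mathbf P\Big(h\Big(\sum_is_iv_i\Big)>w(P_0)+3\sigma\sqrt K\Big)\le e^{-9K/2}.$$
We take a union bound over $s$ and use Eq. (4). Except with probability $2^Ke^{-9K/2}<1/3$,
$$\max_{x\in X}\sum_{i=1}^K|\langle x,v_i\rangle|=\max_sh\Big(\sum_is_iv_i\Big)\le(1+2\eta)u. \tag{6}$$

By Eq. (5), there is a realization in which Eq. (6) holds and $|J|\ge K/4$. Fix one. Let $x_0=0$, and for $i\in J$ let $x_i$ maximize $\langle x,v_i\rangle$ over $X$. Since $(1-2\eta)/(1+2\eta)\ge1-\alpha$, the vectors $v_i/((1+2\eta)u)$, $i\in J$, satisfy Eq. (2). Thus $k_\alpha(X)\ge K/4$. □

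## 4. A Lower Bound in Terms of the Dimension

The number $k(X)$ can be as large as $d$. The next bound is useful in that case.

**Theorem 5** *For every $X$, $A$, $\varepsilon>0$, and $\delta\in(0,1/8]$,*
$$T_{\rm ad}\ge\frac{c\,\gamma^4}{d\rho^2\varepsilon^2}.$$

**Proof** If $\gamma<48\rho$, the claim follows from Lemma 2, so assume that $\gamma\ge48\rho$. By the theorem of Kiefer and Wolfowitz (1960), there is a positive definite $V'\in\mathcal V$ with $a^\top V'^{-1}a\le d$ for all $a\in A$. Averaging $V'$ with near-minimizers of $w$ and $D$, we obtain $V\in\mathcal V$ with
$$w(V)\le2\gamma,\qquad D(V)\le2\rho,\qquad \max_{a\in A}a^\top V^{-1}a\le3d .$$
Let $P=\gamma^2V/(4\varepsilon^2)$. Then $2\varepsilon\le w(P)\le4\varepsilon$ and $D(P)\le4\rho\varepsilon/\gamma\le\varepsilon/12$.

Run the truncated policy $\pi$ of Section 3 once, with $\theta\sim N(0,P^{-1})$. Lemma 3 gives $\mathbf E\,h(\mu)\ge\varepsilon/4$. On the other hand, let $\widetilde W=P^{-1/2}WP^{-1/2}$. By (G3) and the law of total variance,
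$$\mathbf E[\mu^\top P\mu]=\mathbf E\operatorname{tr}\big(I-(I+\widetilde W)^{-1}\big)\le\mathbf E\operatorname{tr}\widetilde W\le8T\cdot\frac{12d\varepsilon^2}{\gamma^2}.$$
Since $h(\mu)\le D(P)\sqrt{\mu^\top P\mu}$, we conclude that
$$\frac\varepsilon4\le\frac{4\rho\varepsilon}\gamma\cdot\frac{\varepsilon\sqrt{96\,dT}}\gamma .$$
Rearranging proves the theorem. □

**Remark 6** There is an absolute constant $C_0$ with the following property. Theorem 1 with $\alpha=1/4$, and Theorem 5, remain valid if correctness and the bound $T$ are required only on
$$\Theta=\{\theta:\|\theta\|_X\le C_0\varepsilon\}.$$
Indeed, Lemma 2 uses only parameters with $\|\theta\|_X\le3\varepsilon$. Every prior to which we applied Lemma 3 has $w(P)\le C\varepsilon$; in Section 3, this holds because $K\ge1$ implies $u\le32\varepsilon/\eta$. Since $\mathbf E\|\theta\|_X=2w(P)$, such a prior gives $\Theta$ probability at least $0.98$ when $C_0$ is large. The success probability of $\pi$ is then at least $0.73$, as Lemma 3 requires.

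## 5. Comparison with Fixed Designs

The cost of fixed designs is essentially known (Katz-Samuels et al., 2020; Maiti et al., 2026). We include a proof for our setting.

**Proposition 7** *We have $c(\gamma^2+\rho^2L)\le\varepsilon^2T_{\rm fix}\le C(\gamma^2+\rho^2L)$.*

**Proof** Take $V$ from Eq. (1) with $\eta=1/2$. By Carathéodory's theorem, $TV$ is the information matrix of at most $d^2+1$ trials of total duration $T$. The least squares estimate has error $e\sim N(0,(TV)^{-1})$, and maximizing the estimated reward loses at most $\|e\|_X$. By (G2), this loss is at most $C(\gamma+\rho\sqrt L)/\sqrt T$ with probability $1-\delta$. This proves the upper bound.

Now consider a correct fixed design with duration $T$ and information matrix $W$. Choose $V\in\mathcal V$ with $D(V)\le2\rho$, and use the prior $N(0,P^{-1})$ with $P=16(W+TV)$. Then
$$w(P)\ge\gamma/\sqrt{32T},\qquad D(P)\le\rho/(2\sqrt T).$$
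The posterior mean is a centered Gaussian vector with covariance $P^{-1}-(P+W)^{-1}\preceq P^{-1}/16$. By (G1), $\mathbf E\,h(\mu)\le w(P)/4$. Lemma 3 now gives $w(P)\le2\varepsilon+12D(P)$, and hence $\gamma\le C(\varepsilon\sqrt T+\rho)$. Lemma 2 completes the proof. □

Dividing this by the bounds of Theorems 1 and 5, we obtain the following.

**Corollary 8** *For every $X$, $A$, and $\delta\in(0,1/8]$,*
$$G(X,A,\delta)\le C\Big(1+\min\Big\{k(X),\ \frac{\gamma^2}{\rho^2L},\ \frac{d\rho^2}{\gamma^2}\Big\}\Big)\le C\Big(1+\sqrt{d/L}\Big).$$
*Moreover, $k_\alpha(X)\ge c\,\alpha^3\,G(X,A,\delta)$ for every $\alpha\in(0,1/4]$.*

By Eq. (3), an embedded bandit gives a copy of $\ell_\infty^k$. The absence of such copies is the subject of the theory of cotype (Maurey and Pisier, 1976). A seminorm has *cotype $q<\infty$ with constant $C_q$* if, for all finite sequences $(v_i)$,
$$\Big(\sum_i\|v_i\|^q\Big)^{1/q}\le C_q\Big(\mathbf E\Big\|\sum_is_iv_i\Big\|^2\Big)^{1/2},$$
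where the $s_i$ are independent uniform signs.

**Corollary 9** *Suppose that $\|\cdot\|_X$ has cotype $q$ with constant $C_q$. Then, for every $A$, $\varepsilon>0$, and $\delta\in(0,1/8]$,*
$$\frac c{(3C_q)^q}\cdot\frac{\gamma^2+\rho^2L}{\varepsilon^2}\le T_{\rm ad}\le T_{\rm fix}\le C\,\frac{\gamma^2+\rho^2L}{\varepsilon^2}.$$

**Proof** The vectors in Eq. (2) satisfy $\|v_j\|_X\ge3/4$ and $\|\sum_js_jv_j\|_X\le2$. Hence $k(X)\le(8C_q/3)^q$. Apply Theorem 1 and Proposition 7. □

For $1\le q<\infty$, the spaces $L_q$ and the Schatten classes $S_q$ have cotype $\max\{2,q\}$, with constants depending only on $q$ (Ledoux and Talagrand, 1991; Tomczak-Jaegermann, 1974). Corollary 9 therefore applies, with constants independent of the dimension and of $A$, to:

- all ellipsoids and all zonotopes;
- the unit balls of $\ell_p$ and $S_p$, for fixed $1<p\le\infty$;
- the orthogonal group;
- all linear images of these sets.

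For example, let $X=A$ be the unit ball of $\ell_p^d$ with $1<p\le2$, and let $1/p+1/q=1$. Every $V\in\mathcal V$ has trace at most 1, and $(V^{-1})_{ii}\ge1/V_{ii}$. Jensen's inequality gives $\gamma\ge c\,d^{1/2+1/q}$, and clearly $\rho\ge2\sqrt d$. The choice $V=I/d$ matches both bounds. Thus, up to factors depending only on $p$, the adaptive sample complexity is $(d^{3-2/p}+dL)/\varepsilon^2$.

## 6. Regret Bounds

Our bounds also apply to the stochastic linear bandit with an arbitrary action set. Let $A=X$, suppose that a policy makes unit trials $a_1,\dots,a_n$, and let
$$R_n=\sum_{i=1}^n\max_{x\in X}\langle x-a_i,\theta\rangle .$$

**Theorem 10** *Let $\Gamma=\rho^2+\gamma^2/k(X)+\gamma^4/(d\rho^2)$. For every $n$ and every policy, there is a $\theta$ with $\|\theta\|_X\le C\sqrt{\Gamma/n}$ such that $\mathbf E_\theta[R_n]\ge c\sqrt{\Gamma n}$.*

**Proof** By Remark 6, there is an absolute constant $c_1>0$ such that being $(\varepsilon,1/8)$-correct on $\Theta$ requires duration at least $c_1\Gamma/\varepsilon^2$. Let $\varepsilon^2=c_1\Gamma/(2n)$. Suppose that $\mathbf E_\theta[R_n]\le n\varepsilon/8$ for all $\theta\in\Theta$. By Markov's inequality, selecting a uniformly random $a_i$ is then $(\varepsilon,1/8)$-correct on $\Theta$. This policy has duration $n$, a contradiction. □

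## 7. When Adaptivity Helps

We now construct adaptive policies. Their durations are bounded on every sample path, whereas the lower bounds above concern expected durations.

### 7.1 Exploiting an Embedded Bandit

**Theorem 11** *For every $X$,*
$$c\log k(X)\le\sup_AG(X,A,1/8)\le C\,k(X).$$
*The lower bound is achieved with $A$ a basis of $\mathbb R^d$.*

Median elimination is not enough for this result, because $X$ may have many points besides the arms. We use mirror ascent with a signed version of the square-root regularizer studied by Audibert et al. (2014).

**Proof** The upper bound is part of Corollary 8. For the lower bound, let $k=k(X)\ge2$, take $v_1,\dots,v_k$ as in Eq. (2), and translate so that $x_0=0$. Extend these vectors to a basis, scaling the new ones so that $|\langle x,v_j\rangle|\le d^{-3/2}$ for all $x\in X$ and $j>k$. Let $A$ be the dual basis. After a change of coordinates, trials measure coordinates of $\theta$, and every $z\in\operatorname{conv}X$ satisfies
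$$\sum_{j\le k}|z_j|\le1,\qquad |z_j|\le d^{-3/2}\quad(j>k).$$

Every $V\in\mathcal V$ is diagonal with trace 1, so at least $k/2$ of its first $k$ diagonal entries are at most $2/k$. Let $g'$ be standard Gaussian on those coordinates and zero elsewhere. By (G1), symmetry, and Eq. (3),
$$w(V)\ge\sqrt{k/2}\;\mathbf E\,h(g')\ge\tfrac14\sqrt{k/2}\;\mathbf E\|g'\|_\infty\ge c\sqrt{k\log k}.$$
By Proposition 7, it remains to show that $T_{\rm ad}\le Ck/\varepsilon^2$.

Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=(|y|+1/k)^{-3/2}$. Let $\psi(z)=\sum_{j\le k}\varphi(z_j)$, and let
$$\Delta(z,z')=\psi(z)-\psi(z')-\langle\nabla\psi(z'),z-z'\rangle .$$
Since $|\varphi'|\le2\sqrt k$, we have $\Delta(z,0)\le2\sqrt k$ on $\operatorname{conv}X$.

Fix $T>0$, and let $N=600k$ and $\lambda=\sqrt T/N$. The policy first measures each coordinate $j>k$ for duration $T/d$. Let $\tilde\theta$ be $\theta$ with these coordinates replaced by the outcomes. The policy then sets $z^1=0$ and does the following for $n=1,\dots,N$.

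1. Let $b_j=|z^n_j|+1/k$, and measure each coordinate $j\le k$ for duration $Tb_j/(2N)$. Together with the initial outcomes, this gives a vector $\tilde\theta+\xi^n$, where the noise $\xi^n$ vanishes on coordinates $j>k$.
2. Let $z^{n+1}$ maximize $\lambda\langle\tilde\theta+\xi^n,z\rangle-\Delta(z,z^n)$ over $\operatorname{conv}X$.

Finally, it selects a random point of $X$ whose mean is the average of $z^2,\dots,z^{N+1}$. Since $\sum_jb_j\le2$, the total duration is at most $2T$.

Let $x^*$ be optimal for $\theta$, and write $\zeta=\lambda\xi^n$. The first-order condition for $z^{n+1}$ gives
$$\lambda\langle\tilde\theta,x^*-z^{n+1}\rangle\le\Delta(x^*,z^n)-\Delta(x^*,z^{n+1})+\langle\zeta,z^n-x^*\rangle+E_n, \tag{7}$$
where $E_n=\langle\zeta,z^{n+1}-z^n\rangle-\Delta(z^{n+1},z^n)$. The term $\langle\zeta,z^n-x^*\rangle$ has mean zero.

We bound $E_n$ one coordinate at a time. The $j$th term is a concave function of $z_j^{n+1}$, and $\varphi''\ge(2b_j)^{-3/2}$ within distance $b_j$ of $z^n_j$. If $|\zeta_j|\le(8b_j)^{-1/2}$, the function is maximized within that distance, and is at most $2b_j^{3/2}\zeta_j^2$. Otherwise, it is at most $2|\zeta_j|\le46\,b_j^{3/2}\zeta_j^4$. Given the past, $\zeta_j\sim N(0,2/(Nb_j))$. Using $\sum_j\sqrt{b_j}\le\sqrt{2k}$ and $b_j\ge1/k$, we get
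$$\mathbf E[E_n]\le\frac{4\sqrt{2k}}N+\frac{552\,k^{3/2}}{N^2}\le\frac{7\sqrt k}N .$$

Summing Eq. (7) and dividing by $\lambda N=\sqrt T$ gives $\mathbf E\langle\tilde\theta,x^*-\hat x\rangle\le9\sqrt{k/T}$. Replacing $\tilde\theta$ by $\theta$ adds at most $d\cdot2d^{-3/2}\sqrt{d/T}=2/\sqrt T$. By Markov's inequality, the policy is $(\varepsilon,1/8)$-correct when $T=88^2k/\varepsilon^2$. □

The lower bound in Theorem 11 is tight for $X=\{e_1,\dots,e_n\}$. Here $k(X)=n-1$, while $\gamma^2\le2\rho^2\log n$ for every $A$, so Corollary 8 bounds the gain by $C\log n$. We show next that the upper bound can be tight as well.

### 7.2 The Largest Possible Gain

**Theorem 12** *For all positive integers $n$ and $r$, there are two problems in dimension $d=nr$, one with $A=X$ and one with $A=\{e_1,\dots,e_d\}$, such that $n\le k(X)\le Cn$ and*
$$G(X,A,\delta)\ge c\min\{n,\ r/L\}\qquad\text{for all }\delta\in(0,1/8].$$
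*Consequently, the largest gain is $\Theta(k)$ among problems with $k(X)\le k$, and $\Theta(1+\sqrt{d/L})$ among problems of dimension at most $d$.*

The idea of obtaining a large gain from norm estimation is due to Maiti et al. (2026), and our first example follows it. The second example needs a different norm, which we estimate by antithetic multilevel sampling (Giles, 2008; Giles and Szpruch, 2014).

**Proof** For $q\in\{2,3/2\}$, equip $\mathbb R^r$ with the norm
$$\|\theta\|=\Big(\frac1r\sum_{i=1}^r|\theta_i|^q\Big)^{1/q},$$
and let $Y$ be the dual unit ball. Since $\|\theta\|\le|\theta|/\sqrt r$, every point of $Y$ has Euclidean length at most $r^{-1/2}$. Split $\mathbb R^d$ into $n$ blocks of $r$ coordinates, and let $X$ be the union of one copy of $Y$ in each block. Then $h(\theta)$ is the largest of the block norms.

For $q=2$, let $A=\sqrt r\,X$; rescaling $X$ then gives a problem with $A=X$. For $q=3/2$, let $A$ be the standard basis.

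Taking one unit vector from each block shows that $k(X)\ge n$. Conversely, since $X$ is symmetric, the vectors in Eq. (2) satisfy $h(v_j)\ge3/8$ and $h(\sum_js_jv_j)\le1$ for all $s_j\in[-1,1]$. The block norm has cotype 2 with an absolute constant. In each block, therefore, at most $C$ of the $v_j$ have norm at least $3/8$. Hence $k(X)\le Cn$.

Every $V\in\mathcal V$ has trace at most $1/n$ on some block. We bound the norm on that block from below by the average absolute coordinate. Using $(V^{-1})_{ii}\ge1/V_{ii}$ and Jensen's inequality, we get $w(V)\ge\sqrt{2nr/\pi}$. Thus $T_{\rm fix}\ge c\,nr/\varepsilon^2$, and it suffices to prove that
$$T_{\rm ad}\le C(nL+r)/\varepsilon^2. \tag{8}$$
The next two lemmas concern a single block.

**Lemma 13** *For every $\beta\in(0,1]$ and $M>0$, there is a procedure of duration at most $C/(\beta M)^2$ whose output $Q$ satisfies $\mathbf E(Q-\|\theta\|^q)^2\le\beta^2M^{2q}$ whenever $\|\theta\|\le M$.*

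**Proof** By scaling, we may take $M=1$. It is enough to obtain mean square error $C\beta^2$.

Let $q=2$. Measure a uniformly random vector in $\{\pm r^{-1/2}\}^r$ for duration 1. The outcome $y$ has $\mathbf Ey^2=\|\theta\|^2+1$ and $\mathbf Ey^4\le12$. We average $y^2-1$ over $\lceil\beta^{-2}\rceil$ independent repetitions.

Let $q=3/2$. Let $U$ be the value of a uniformly random coordinate of $\theta$, so that $\mathbf E|U|^{3/2}=\|\theta\|^{3/2}\le1$. Let $Z$ and $Z'$ be independent standard Gaussians, independent of $U$. For $s>0$, define
$$f_s(y)=\big((|y|-s^{5/4})^+\big)^{3/2},\qquad F(s)=\mathbf Ef_s(U+sZ).$$
The derivative of $f_s$ is $\tfrac12$-Hölder with constant $3/\sqrt2$. This gives
$$\big|\tfrac12f_s(y+z)+\tfrac12f_s(y-z)-f_s(y)\big|\le|z|^{3/2}. \tag{9}$$
Also, $0\le|y|^{3/2}-f_s(y)\le\frac32s^{5/4}|y|^{1/2}$. It follows that $|F(s)-\|\theta\|^{3/2}|\le3s$ for $s\le1$. As $s\to\infty$, we have $F(s)\to0$ uniformly over $\|\theta\|\le1$, because $|U|\le r^{2/3}$.

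A *draw at level $s$* picks a random coordinate and measures it twice, for duration $1/(2s^2)$ each time. The two outcomes have the form $y\pm z$, with $y=U+sZ$ and $z=sZ'$. The draw returns
$$H_s=f_s(y)-\tfrac12f_{\sqrt2s}(y+z)-\tfrac12f_{\sqrt2s}(y-z).$$
Its duration is $s^{-2}$, and $\mathbf EH_s=F(s)-F(\sqrt2s)$. Write $\tau=s^{5/4}$. The mean value theorem and Eq. (9) give
$$|H_s|\le\tau|y|^{1/2}\mathbf 1_{\{|y|>\tau\}}+|z|^{3/2}\mathbf 1_{\{|y|+|z|>\tau\}} .$$

For $s\le1$, this yields $\mathbf EH_s^2\le Cs^{5/2}$. For $s\ge1$, consider the event $s(|Z|+|Z'|)>\tau/2$. It is independent of $U$ and has probability at most $4e^{-\sqrt s/32}$, so it contributes at most $C$ to $\mathbf EH_s^2$. Outside this event, $H_s$ vanishes unless $|U|>\tau/2$, in which case
$$H_s^2\le C\tau^2|U|\le C\tau^{3/2}|U|^{3/2}.$$
Hence $\mathbf EH_s^2\le Cs^{15/8}$. For the levels $s_\ell=2^{\ell/2}$, $\ell\in\mathbb Z$, we have shown that
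$$\mathbf EH_{s_\ell}^2\le C\,s_\ell^2\,2^{-|\ell|/16}.$$

Choose $\ell_0$ with $s_{\ell_0}\in(\beta/2,\beta]$. Choose $\ell_1\ge\ell_0$ such that $F(s_{\ell_1+1})\le\beta$ whenever $\|\theta\|\le1$. For each $\ell$ from $\ell_0$ to $\ell_1$, average $\lceil\beta^{-2}s_\ell^2\,2^{-|\ell|/32}\rceil$ independent draws at level $s_\ell$, and let $Q$ be the sum of these averages. The means telescope, so the bias is at most $4\beta$. The variance is at most $C\beta^2\sum_\ell2^{-|\ell|/32}\le C\beta^2$. The duration is at most
$$\sum_{\ell\ge\ell_0}\big(\beta^{-2}2^{-|\ell|/32}+s_\ell^{-2}\big)\le C\beta^{-2}. \qquad\square$$

**Lemma 14** *There is a procedure of duration at most $C/\varepsilon^2$ that, for every $\theta$, estimates $\|\theta\|$ within $\varepsilon$ with probability at least $3/4$. Its number of trials is bounded in terms of $r$.*

**Proof** By scaling, take $\varepsilon=1$. Measure each coordinate for duration $1/r$, obtaining $\hat\theta$. Except with probability $1/20$, we have $\|\hat\theta-\theta\|\le20\sqrt r$. We assume this event below.

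Let $x(\theta)\in Y$ be the gradient of the norm at $\theta\ne0$. Then
$$0\le\|\theta\|-\langle x(\hat\theta),\theta\rangle\le\langle x(\theta)-x(\hat\theta),\theta-\hat\theta\rangle .$$
The map $x(\cdot)$ is continuous and invariant under positive scaling. There is therefore a number $B_r$ such that the right-hand side is at most $1/2$ when $\|\hat\theta\|\ge B_r$. In that case, measure each coordinate again for duration $25/r$, and return the inner product of the outcomes with $x(\hat\theta)$. Its variance is at most $1/25$, so the error exceeds 1 with probability at most $4/25$.

If $\|\hat\theta\|<B_r$, then $\|\theta\|\le2^J$ for an integer $J$ depending only on $r$. For $j=J,J-1,\dots,1$, let $M=2^j$, and let $Q$ be the median of $O(j)$ runs of Lemma 13 with $\beta=1/32$. Provided that $\|\theta\|\le M$, we have $|Q-\|\theta\|^q|\le M^q/16$ except with probability $2^{-j}/20$. There are two cases.

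- If $Q\le M^q/8$, then $\|\theta\|\le M/2$, and we continue to the next $j$.
- If $Q>M^q/8$, then $\|\theta\|^q\ge M^q/16$, and we stop the search.

If the search never stops, then $\|\theta\|\le1$ and we return 0. If it stops at $M$, we run Lemma 13 once more with $\beta=1/(16M)$ and return $(Q^+)^{1/q}$. Except with probability $1/16$,
$$\big|(Q^+)^{1/q}-\|\theta\|\big|\le\frac{|Q-\|\theta\|^q|}{\|\theta\|^{q-1}}\le\frac{4\beta M^q}{M^{q-1}/4}=1 .$$
The total failure probability is less than $1/4$. The duration is at most $C+C\sum_jj4^{-j}\le C$. □

By taking medians, we can estimate a block norm within $\varepsilon'$, with failure probability $\delta'\le1/4$, in duration $C\log(1/\delta')/\varepsilon'^2$. We now apply the median elimination scheme of Even-Dar et al. (2002) to the blocks. In round $j\ge1$, estimate every surviving norm with
$$\varepsilon_j=(\varepsilon/12)(3/4)^j,\qquad \delta_j=2^{-j}\delta/6,$$
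and keep the better half, rounded up. Continue until one block remains.

The largest surviving norm can fall by more than $2\varepsilon_j$ only if its own estimate fails, or if the estimates of all retained blocks fail. By Markov's inequality, this has probability at most $3\delta_j$. With probability at least $1-\delta/2$, the last block therefore has norm within $\varepsilon/2$ of $h(\theta)$. The duration is at most
$$C\sum_jn2^{-j}\varepsilon_j^{-2}\log(1/\delta_j)\le CnL/\varepsilon^2 .$$

For a single block, the design $I/r$ has width at most $\sqrt r$ and diameter at most 2. By Proposition 7, a further duration $C(r+L)/\varepsilon^2$ yields an $(\varepsilon/2)$-optimal point of the last block, with probability $1-\delta/2$. This proves Eq. (8).

The final assertion of the theorem follows by taking $r=\lceil nL\rceil$, and using Corollary 8 and $G\ge1$. □

## 8. Concluding Remarks

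For linear selection problems with Gaussian noise, we have identified the structure that makes adaptive sampling useful in the minimax sense, and we have found the order of the largest possible gain. When $k(X)$ is bounded, the adaptive sample complexity is determined for every measurement set. When $k(X)$ is large, it is determined only up to the factor in Corollary 8. We do not have a formula for every pair $(X,A)$.

The extremal examples of Section 7.2 have arms that are themselves high-dimensional problems. It would be interesting to know whether this is necessary, for instance whether a gain of $K$ forces a copy of $\ell_\infty^{m}(\ell_2^{m})$ with $m$ polynomial in $K$. We have also not studied designs that are randomized but not adaptive. Finally, Lemma 4 relies on Gaussian posteriors, and a non-asymptotic version of Theorem 1 for Bernoulli rewards would need a substitute for it.
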